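# How Far Can Loss-Driven LR Schedules Transfer? A Fourth-Root Law for SGD on Convex Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** MLR-SNet sets the learning rate (LR) of stochastic gradient descent (SGD) from the training losses alone, and is reused on new tasks without tuning. We determine how well any scheduler of this kind can transfer. We study the last iterate of unprojected SGD on convex tasks of arbitrary dimension with bounded stochastic gradients. The tasks share a unit loss scale, their tuned LRs vary by a factor $\Lambda$, and losses are observed with sub-Gaussian noise of level $\nu$. A tuned schedule has error $O(1/\sqrt T)$ after $T$ steps. For $\nu=1$ and $T\ge\sqrt\Lambda$, we prove that every loss-driven scheduler has error $\Omega(\Lambda^{1/4}/\sqrt T)$ on some task, whatever its memory or randomization. A scheduler made of a warm-up, a loss alarm and a linear decay attains this bound up to logarithmic factors. We obtain the minimax error, up to logarithmic factors, for all $T$, $\Lambda$ and $\nu$, including exact losses. Finally, for $\nu>0$ and long horizons, schedulers that never raise the LR and schedulers that read only the current loss both have minimax error $\Theta(\Lambda^{1/2}/\sqrt T)$, the same as schedules that ignore the loss.

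## 1 Introduction

SGD needs an LR that fits the scale of its task. Rescaling the parameters of a model by a factor $G$ leaves the attainable losses unchanged, but changes the appropriate LR by a factor $G^2$. A schedule meant for many tasks must therefore discover this scale during training, or pay for not knowing it.

LR rules fall into three groups according to what they observe. (1) Pre-set schedules observe nothing. (2) Adaptive and parameter-free methods observe gradients, and their cost of adapting to an unknown scale is well understood [2]–[6]. (3) Loss-driven schedulers observe only loss values. MLR-SNet, proposed by Shu et al. [1], is a general model of the third kind. An LSTM maps mini-batch losses to LRs, and after meta-training it is transferred to other datasets and architectures.

Two questions about this approach remain open in [1]. First, its convergence theorems choose the initial LR from constants of the target task, so they do not measure transfer. Second, it is unclear whether a larger network or more meta-training could remove the need for tuning altogether. We answer both for convex tasks with bounded gradients, a common loss scale, and tuned LRs that vary by a factor $\Lambda$. Our contributions concern the last iterate of unprojected SGD.

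(1) We prove a lower bound for all loss-driven schedulers, at every horizon and noise level (Theorem 1). When the loss noise equals the loss scale and $T\ge\sqrt\Lambda$, the worst-case error exceeds the tuned rate by a factor $\Omega(\Lambda^{1/4})$. Longer training does not reduce this factor.

(2) We give an explicit scheduler that matches the lower bound in every regime, up to a factor $O(\log^3(2T\Lambda))$ (Theorem 2).

(3) For noisy losses and long horizons, we show that the factor is $\Theta(\Lambda^{1/2})$ for decay-only schedulers and for memoryless schedulers (Theorem 3). The first class contains the schedules analyzed in [1], and the second contains its MLP baseline.

Section 2 discusses earlier work. Section 3 defines the model and our scheduler. Section 4 states the matching bounds, and Section 5 examines warm-up, memory and checkpoints. The proofs are in the appendix.

## 2 Related Work

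**Price of adaptivity.** The closest framework is that of Carmon and Hinder [2], with related impossibility results in [3], [4]. Suppose the gradient bound and the distance to a minimizer are each uncertain by a factor $\sqrt\Lambda$. For bounded gradients, their polynomial lower bound on the price of this uncertainty is $\Omega(\sqrt{\Lambda/T})$. Once $T\ge\Lambda$, methods that use gradients pay only logarithmic factors [2, Table 1], [5]. We show that a polynomial price persists at all longer horizons when the method sees only noisy losses and controls only the LR. We know of no earlier minimax bounds for this class.

**Loss-driven schedules.** Besides [1], practical examples include the LR range test [10] and GreedyLR [11]. Our warm-up borrows from the range test the idea of raising the LR until training deteriorates. Polyak-type steps [12] also use gradient norms. Grid search with noisy losses [3] can discard failed runs, which a single SGD trajectory cannot do.

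**Annealing and warm-up.** Attia and Koren [7] show that annealing makes SGD robust to an overestimated LR when iterates are projected onto a bounded domain. Theorem 3 shows that this robustness fails without the projection, even if the decay reacts to the loss. Benefits of warm-up under generalized smoothness are proved in [8], [9], and [8] includes a lower bound for nonincreasing LR sequences. In our setting warm-up is needed to gather information, and the lower bound covers randomized feedback rules.

**Last-iterate analysis.** Our piecewise-linear tasks build on the construction of Nemirovski and Yudin [13] and on the last-iterate examples of [15], [16]. Comparing the last iterate with earlier ones is due to Shamir and Zhang [14]. The optimality of tuned linear decay is from [16], [17].

## 3 Loss-Driven LR Schedulers

### 3.1 Formulation

A task consists of a function $f:\mathbb R^d\to\mathbb R$, a starting point $w_0$, and an oracle. At a point $w$, the oracle returns a loss $\ell$ and a gradient estimate $g$, whose joint law depends only on $w$. We assume the following for some $G$ with $\lambda:=G^2\in[1,\Lambda]$.

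**(A1)** $f$ is convex and attains its minimum $f^*$ within distance $1/G$ of $w_0$.

**(A2)** $\mathbb E g\in\partial f(w)$ and $\|g\|\le G$.

**(A3)** $\mathbb E\exp(u(\ell-f(w)))\le\exp(u^2\nu^2/2)$ for all real $u$.

Let $\mathcal T(\Lambda,\nu)$ be the class of these tasks, over all dimensions. The gradient bound times the distance bound equals one, so all tasks have the same loss scale. The standard tuned LR is $1/(\lambda\sqrt T)$, and with linear decay it gives error $O(1/\sqrt T)$.

A *scheduler* is a sequence of measurable maps $\mathcal A_t$ with a random seed $\omega$. It runs

$$w_{t+1}=w_t-\alpha_tg_t,\qquad \alpha_t=\mathcal A_t(\ell_0,\dots,\ell_t;\omega)\ge0,\qquad t=0,\dots,T-1,$$

and returns $w_T$. It may know $T$, $\Lambda$ and $\nu$. Its *risk* is the supremum of $\mathbb Ef(w_T)-f^*$ over $\mathcal T(\Lambda,\nu)$. The meta-test procedure of [1, Algorithm 2] is a scheduler in this sense, for any network size, weights and choice of stored networks.

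### 3.2 Existing Classes of Schedulers

A scheduler is *decay-only* if $\alpha_0\ge\alpha_1\ge\cdots$ on every run. The convergence analysis of [1, Section 5.1] assumes this. A scheduler is *memoryless* if $\alpha_t$ depends only on $t$, $\ell_t$ and $\omega$. This class includes all pre-set schedules and the MLP of [1, Section 5.4] at meta-test time.

*Linear decay from $\alpha$* over $N$ steps uses the LRs $\alpha(N-i)/N$ for $i=0,\dots,N-1$. Linear decay from $1/\sqrt{\Lambda T}$ over $T$ steps belongs to both classes. Its risk is at most $5\sqrt{\Lambda/T}$, by Lemma 4 in the appendix.

### 3.3 Proposed Scheduler

Write $\bar\nu=\max\{1,\nu\}$ and define

$$P=\min\Big\{\sqrt T,\ \sqrt\Lambda,\ \max\big\{1,\ (\Lambda\nu\bar\nu)^{1/4},\ (\Lambda/\sqrt T)^{1/3}\big\}\Big\}.\tag{1}$$

Set $\iota=4\log_2(2T\Lambda)$ and $\varepsilon=240\iota^3P/\sqrt T$. If $\varepsilon>1$, our scheduler takes zero steps. Otherwise, if $P=\sqrt\Lambda$, it uses the pre-set schedule of Section 3.2. In the remaining case it runs Algorithm 1 with these parameters:

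- $n$ is the largest power of two not exceeding $T/\iota$, and $\delta=21\iota^2\bar\nu/\sqrt n$.
- $m$ is the smallest power of two that is at least $\max\{1,2\iota\nu^2/\varepsilon^2\}$.
- $\gamma_k=2^k/(\Lambda\sqrt n)$, and $J$ is the least integer $J\ge1$ with $\gamma_J\ge900\iota\delta/(n\varepsilon^2)$.

> **Algorithm 1: Warm-up, alarm and decay**
>
> 1. For $k=0,\dots,J$, run phase $k$, which consists of $n$ steps with LR $\gamma_k$. Let $L_k$ be its average observed loss.
> 2. Divide these steps into consecutive windows of length $m$. If the average observed loss of a window exceeds that of an earlier window by more than $3\varepsilon$, raise an alarm and end the warm-up.
> 3. If there was no alarm and $L_J<\min_{k<J}L_k-3\delta$, choose the *large peak* $\iota/(\varepsilon T)$. Otherwise choose the *small peak* $\varepsilon/\Lambda$.
> 4. Use linear decay from the chosen peak over all remaining steps.

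**Remark.** Once the warm-up has passed the tuned LR, no later phase can improve much on the best loss so far. A clear improvement in the last phase therefore certifies that the large peak is safe. The alarm limits how far SGD can drift when the warm-up overshoots.

## 4 Transferability of Loss-Driven Schedules

We call a task *smooth* if $\nabla f$ is $G^2$-Lipschitz.

**Theorem 1.** *Let $T\ge1$, $\Lambda\ge1$ and $\nu\ge0$. For every scheduler there is a task in $\mathcal T(\Lambda,\nu)$ on which*

$$\Pr\Big[f(w_T)-f^*\ge\frac{P}{1000\sqrt T}\Big]\ge\frac14 .$$

*The oracle can be taken to return the value and a subgradient of the convex sample loss $f+\nu Z$, with $Z$ standard normal. If $\nu\ge1$ and $T\ge30$, the bound also holds for a smooth task with noisy gradients.*

**Theorem 2.** *For all $T\ge1$, $\Lambda\ge1$ and $\nu\ge0$, the scheduler of Section 3.3 has risk at most $C\log^3(2T\Lambda)\,P/\sqrt T$, where $C$ is a universal constant.*

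Thus $P$ is the price of transfer, up to logarithmic factors. The table lists its main cases, omitting the trivial cap $\sqrt T$.

| Loss noise | Price of transfer |
|---|---|
| $\nu=0$ | $\max\{1,\Lambda^{1/3}T^{-1/6}\}$ |
| $0<\nu<1$ | $\max\{1,(\Lambda\nu)^{1/4},\Lambda^{1/3}T^{-1/6}\}$ |
| $\nu=1$ | $\Lambda^{1/4}$ |
| $1<\nu<\sqrt\Lambda$ | $\Lambda^{1/4}\nu^{1/2}$ |
| $\nu\ge\sqrt\Lambda$ | $\Lambda^{1/2}$ |

Even with exact losses, the price grows polynomially once $\Lambda$ exceeds $\sqrt T$.

Here is an informal explanation of the fourth root. Take $\nu=1$ and a target error $p/\sqrt T$. On a gentle ramp with $\lambda=1$, progress is hidden by noise until the average LR reaches about $1/(p^2\sqrt T)$. The scheduler must therefore use this LR even when the loss looks flat. A task with $\lambda=\Lambda$ can also look flat, and then start to rise. A rise of $p/\sqrt T$ goes unnoticed for about $T/p^2$ steps. During that time SGD drifts a distance $\Lambda/p^3$, in units of $1/G$, and this leaves an error $\Lambda/(p^3\sqrt T)$ that later LRs cannot remove. Meeting the target requires $p^4\gtrsim\Lambda$.

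## 5 Further Analysis

### 5.1 Why Warm-Up and Memory Are Needed

Algorithm 1 raises the LR and averages past losses. Giving up either ability forfeits the whole benefit of observing the loss.

**Theorem 3.** *There is a universal $c>0$ such that the following holds for $\nu>0$ and $T\ge64\Lambda^3/\min\{1,\nu\}^4$. For every decay-only scheduler, and for every memoryless scheduler, some smooth task in $\mathcal T(\Lambda,\nu)$ has*

$$\Pr\big[f(w_T)-f^*\ge c\sqrt{\Lambda/T}\big]\ge c .$$

*Hence the optimal risk in each class is $\Theta(\sqrt{\Lambda/T})$.*

For example, with $\nu=1$ and $T=\lceil64\Lambda^3\rceil$, both classes pay $\Theta(\Lambda^{1/2})$, while our scheduler pays $O(\Lambda^{1/4}\log^3(2\Lambda))$. This gives a worst-case counterpart to the advantage of the LSTM over the MLP observed in [1]. It also shows that, in this model, an analysis restricted to decaying LRs cannot establish more than a constant-factor advantage over pre-set schedules.

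### 5.2 The Role of Checkpoints

The lower bounds rely on the scheduler being unable to undo its steps. Suppose it may store iterates. It can then run the phases $k=0,\dots,\lceil\log_2\Lambda\rceil$ without an alarm, and return the average iterate of the phase with the smallest $L_k$. By (7) and the noise bounds in Appendix C, this has error at most $3\delta=\tilde O(\bar\nu/\sqrt T)$ with high probability. The procedure is a form of grid search, as in [3]. So at $\nu=1$ the losses suffice to identify a good model, but the warning that SGD has left it comes too late.

## 6 Conclusion and Discussion

We have determined, up to logarithmic factors, the price of transferring a loss-driven scheduler across convex tasks of unknown scale. At unit loss noise and long horizons, feedback reduces the price from $\Lambda^{1/2}$ to $\Lambda^{1/4}$, and this requires both warm-up and memory. No architecture or amount of meta-training can improve the exponent.

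These are worst-case results, and the hard tasks have dimension growing with $T$. They do not contradict the experiments or the tuned convergence bounds of [1], and we do not assume its Polyak–Łojasiewicz condition. Our model excludes gradient clipping, projection, momentum and the validation gradients used during meta-training. The exact logarithmic factors, and the optimal price for smooth tasks with $\nu<1$, remain open.

## Appendix

We substitute $x=Gw$ and divide gradients by $G$. A task then has $\|g\|\le1$, a 1-Lipschitz objective, and a minimizer within distance 1 of $x_0$. SGD becomes

$$x_{t+1}=x_t-\eta_tg_t,\qquad\eta_t=\lambda\alpha_t .$$

Conversely, any such task, paired with any $\lambda\in[1,\Lambda]$, gives a member of $\mathcal T(\Lambda,\nu)$. Smoothness now means that $\nabla f$ is 1-Lipschitz. We write $S_t=\sum_{i<t}\alpha_i$ and call $f(x_T)-f^*$ the *error*.

### A. Tools for the Lower Bounds

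All hard tasks report $\ell_t=f(x_t)+\nu Z_t$ with independent standard normal $Z_t$, and start at $x_0=0$ unless stated otherwise. In each of them, $f(x_t)$ is a deterministic function $\mu_t$ of $\alpha_0,\dots,\alpha_{t-1}$. We call any sequence $(\mu_t)$ of such functions a *feedback*. A *cutoff* is an index $\zeta\le T$ such that the event $\{\zeta\le t\}$ depends only on $\alpha_0,\dots,\alpha_{t-1}$.

**Lemma 1.** *Suppose two feedbacks satisfy $\sum_{t<\zeta}(\mu_t-\mu_t')^2\le\nu^2/16$ for every LR sequence the scheduler can produce. Then they give any event determined by $\alpha_0,\dots,\alpha_{\zeta-1}$ probabilities that differ by at most $1/8$.*

*Proof.* Replace $\mu_t'$ by $\mu_t$ for $t\ge\zeta$. This does not affect $\alpha_0,\dots,\alpha_{\zeta-1}$. If $\nu=0$, the two runs now coincide. Otherwise the chain rule bounds the KL divergence between the laws of $(\omega,\ell_0,\dots,\ell_{T-1})$ by $1/32$, and Pinsker's inequality applies. ∎

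Each lower bound uses a parameter $p>0$, with $a=p/\sqrt T\le1/12$.

**The ramp.** This smooth task has $d=1$, $\lambda=1$, exact gradients, $f(0)=0$ and $f'(x)=\min\{a,(x+\frac12+a)_+\}$. Its loss stays in $[-a,0]$, and equals $-a^2S_t$ while $S_t\le1/(2a)$. Since $f^*\le-a/2$,

$$S_T\le1/(4a)\quad\Longrightarrow\quad\text{the error on the ramp is at least }a/4.\tag{2}$$

**A shallow bowl.** Put $b=1/\sqrt{8T}$. Define $\Phi(r)=br^2/(4p)$ for $0\le r\le2p$, and $\Phi(r)=b(r-p)$ for $r\ge2p$. For a closed convex set $\mathcal C$, the function $\Phi(\operatorname{dist}(\cdot,\mathcal C))$ is a Moreau envelope of $b\operatorname{dist}(\cdot,\mathcal C)$. It is convex and $b$-Lipschitz, and its gradient is $b/(2p)$-Lipschitz. Note that $\Phi(p)<a$ and $\Phi(p/\sqrt e)\ge a/31$.

**Lemma 2.** *Let $0\le s\le s'\le T$. If $r_t\ge0$ and $r_{t+1}^2\ge(r_t-b\eta_t)_+^2+\eta_t^2/4$ for $s\le t<s'$, then*

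$$r_{s'}^2\ge\frac1e\Big(r_s^2+\frac18\sum_{s\le t<s'}\eta_t^2\Big).$$

*Proof.* Apply Cauchy–Schwarz to $r\le(r-b\eta)_++b\eta$ to get $r^2\le(1+8b^2)\big((r-b\eta)_+^2+\eta^2/8\big)$. Hence $r_{t+1}^2\ge r_t^2/(1+1/T)+\eta_t^2/8$. Iterate and use $(1+1/T)^T\le e$. ∎

### B. Proof of Theorem 1

Suppose first that $P>\max\{(\Lambda\nu\bar\nu)^{1/4},(\Lambda/\sqrt T)^{1/3}\}$. Then $P=1$ and $\nu<1$. Let $f$ be the maximum of the constant $-1/\sqrt{T+1}$ and the coordinates of $\mathbb R^{T+1}$, and return the gradient of an active piece. Some coordinate is never changed, so the error is at least $1/\sqrt{T+1}$. From now on assume the opposite inequality.

**Step 1: parameters.** Let $p=P/30$ and

$$\bar S=\frac{\min\{1,\bar\nu/p\}}{4a},\qquad m=\min\Big\{T,\,1+\Big\lfloor\frac{\nu^2}{64a^2}\Big\rfloor\Big\},\qquad\beta=\frac1{12\sqrt{mT}},\qquad\Delta=\frac a{\beta\Lambda},\qquad h=\frac\Delta{2m}.$$

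This $m$ is local to the present proof. We claim that

$$\Delta\le\bar Sm/(16T).\tag{3}$$

The claim is equivalent to $192pT\le\Lambda\bar S\sqrt m$. We have $768p^2\le P^2$ and $\sqrt{m/T}\ge\min\{1,\max\{T^{-1/2},\nu/P\}\}$, so it suffices to show

$$P^2\le\Lambda\min\{1,\bar\nu/P\}\,\min\{1,\max\{T^{-1/2},\nu/P\}\}.$$

If $P\le\nu$, the right side is $\Lambda\ge P^2$. Otherwise $P\ge\bar\nu$, and the right side is $\max\{\Lambda\bar\nu/(P\sqrt T),\Lambda\nu\bar\nu/P^2\}$. This is at least $P^2$ by our assumption.

**Step 2: the scheduler must spend the budget $\bar S$.** Let $\rho=a^2$ if $\nu<1$, and $\rho=0$ if $\nu\ge1$. Let $\Pr_0$ denote probability under the reference feedback $\mu_t=-\rho S_t$.

While $S_t\le\bar S$, this feedback equals that of the ramp if $\nu<1$. If $\nu\ge1$, the two differ by at most $a^2\bar S\le\nu/(4\sqrt T)$. Apply Lemma 1 with the first $t$ such that $S_t>\bar S$ or $t=T$ as the cutoff. If $\Pr_0[S_T\le\bar S]\ge1/2$, then by (2) the ramp has error at least $a/4$ with probability at least $3/8$, and we are done. So assume $\Pr_0[S_T>\bar S]>1/2$.

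**Step 3: some level is crossed quickly.** For $U\in[0,\bar S/2]$, let $\tau$ be the first $t$ with $S_t>U$. Let $\zeta$ be the first $t$ for which one of the following holds:

$$S_t\in(U,U+h),\qquad S_t>U+\Delta,\qquad t=\tau+m-1,\qquad t=T.$$

Define $E_U=\{S_\zeta>U+\Delta\}$.

Fix a sequence with $S_T>\bar S$ and draw $U$ uniformly. By (3), the expected number of indices with $S_t\in(U,U+\Delta]$ is at most $2T\Delta/\bar S\le m/8$. The expected number with $S_t\in(U,U+h)$ is at most $1/16$. So with probability at least $13/16$, the first count is below $m$ and the second is zero. Since $U+\Delta\le\bar S$, the event $E_U$ then occurs. By Fubini's theorem we can fix $U$ with

$$\Pr\nolimits_0[E_U]\ge13/32.\tag{4}$$

Let $Q=h\mathbb Z\cap[0,U]$, and let $[S]$ denote the largest element of $Q$ not exceeding $S\ge0$. When $\tau$ exists, put $U'=U+S_{\tau-1}-[S_{\tau-1}]\in[U,U+h)$. On $E_U$ we have $S_\tau\ge U+h$ and $S_\zeta-U'\ge\Delta/2$.

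**Step 4: the trap.** Choose vectors $u_0,\dots,u_{m-1},v_1,\dots,v_T\in\mathbb R^{m+T}$ of norm $1/2$ such that

$$\langle u_i,u_j\rangle=-\beta\ \ (i\ne j),\qquad\langle u_i,v_j\rangle=-\beta,\qquad\langle v_i,v_j\rangle=0\ \ (i\ne j).$$

They exist because the off-diagonal part of this Gram matrix has operator norm at most $\beta(m-1+\sqrt{mT})\le1/6<1/4$.

The variable $x$ consists of scalars $z_0,\dots,z_T$ and blocks $y_{k,q}\in\mathbb R^{m+T}$, for $1\le k\le T$ and $q\in Q$. Take $\lambda=\Lambda$. Let $f$ be the maximum of the constant $-\rho U$ and all the affine pieces

$$\begin{aligned}
D_{k,q}&=\sqrt{\rho/\Lambda}\,z_0+z_k/2+\langle u_0,y_{k,q}\rangle,\\
A_{k,q,i}&=\langle u_i,y_{k,q}\rangle-\beta\Lambda(U-q)-\rho U,&&1\le i<m,\\
B_{k,q,j}&=\langle v_j,y_{k,q}\rangle-\beta\Lambda(U-q)-\rho U,&&1\le j\le T.
\end{aligned}$$

Every piece has gradient norm at most 1. The point with $z_1=\dots=z_T=-2\rho U$ and all other entries zero attains $f^*=-\rho U$. Its norm is at most 1, because $\rho U\le1/(4\sqrt T)$.

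At $x$, let $k\ge1$ be the first index with $z_k=0$, and let $q=[2\sum_{j\ge1}|z_j|/\Lambda]$. The oracle returns the gradient of $D_{k,q}$ if this piece exists and is active. Otherwise it returns the gradient of the first active piece in a fixed order that lists the $A$-pieces first.

**Lemma 3.** *For $t<T$ with $S_t\le U$, we have $f(x_t)=-\rho S_t$. If $S_\tau\ge U+h$, then for $\tau\le t\le\min\{\tau+m-1,T\}$,*

$$f(x_t)=V_t:=-\rho U+\beta\Lambda(S_t-U')\qquad\text{and}\qquad f(x_T)\ge V_t .$$

*Proof.* Zero steps do not move $x$, so call a piece *used* only when it is applied with a positive step.

For the first claim, suppose inductively that each earlier positive step $i$ used $D_{k,[S_i]}$ with a new index $k$. Such a step sets $z_k=-\eta_i/2$ and $y_{k,[S_i]}=-\eta_iu_0$. Thus $2\sum_{j\ge1}|z_j|/\Lambda=S_t$ and $\sqrt{\rho/\Lambda}\,z_0=-\rho S_t$. The $D$-pieces with a new index equal $-\rho S_t$, and the other $D$-pieces are smaller. In the block changed at step $i$, the $A$- and $B$-pieces equal

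$$-\rho U+\beta\Lambda(\alpha_i+[S_i]-U).\tag{5}$$

This is at most $-\rho U$ when $S_{i+1}\le U$. The same upper bound holds in unchanged blocks. Hence $f(x_t)=-\rho S_t$, and the oracle selects $D_{k,[S_t]}$ with a new $k$, completing the induction.

Now let $(k,q)$ be the block changed at step $\tau-1$. By (5), its $A$- and $B$-pieces equal $V_\tau>-\rho U$ at time $\tau$, while all other pieces are at most $-\rho U$. A step of size $\eta$ on one of its $A$-pieces lowers that piece. It raises $D_{k,q}$ and the other $A$- and $B$-pieces of the block by $\beta\eta$, and changes no other piece. So the oracle keeps selecting unused $A$-pieces of this block while any remain. There are $m-1$ of them. Hence, throughout the stated range, $f(x_t)$ and all $B$-pieces of the block equal $V_t$.

Finally, some $B_{k,q,j}$ is never used, since at most $T-1$ steps follow time $\tau$. Its gradient has nonpositive inner product with the gradient of every other piece. Its value therefore never decreases, which gives $f(x_T)\ge V_t$. ∎

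**Step 5: the trap is noticed too late.** Before $\zeta$, the trap and the reference feedback differ only at the indices $\tau\le t<\zeta$. There are at most $m-1$ of these. At each one, the difference lies in $[0,(\rho+\beta\Lambda)\Delta]\subseteq[0,2a]$. Since $4a^2(m-1)\le\nu^2/16$, Lemma 1 and (4) show that $E_U$ has probability at least $9/32$ on the trap. On $E_U$, Lemma 3 gives error at least $\beta\Lambda\Delta/2=a/2$. This proves the bound with exact subgradients.

**Step 6: a smooth trap.** Let $\nu\ge1$ and $T\ge30$, so that $\rho=0$ and $b/(2p)\le1$. Keep Steps 1–3. The variable now consists of scalars $z_{k,q}$, for $1\le k\le T$ and $q\in Q$, and one block $y\in\mathbb R^2$. Take $\lambda=\Lambda$ and

$$\mathcal C=\{y=0,\ |z_{k,q}|\le\Lambda(U-q)/2\text{ for all }k,q\},\qquad f=\Phi(\operatorname{dist}(\cdot,\mathcal C)).$$

The oracle adds to $\nabla f$ a vector of norm $1/2$ with a uniformly random sign. Inside $\mathcal C$, this vector points along $z_{k,q}$, where $k$ is the first index whose row of $z$ vanishes (or $k=1$ if there is none) and $q=[2\|z\|_1/\Lambda]$. Outside $\mathcal C$, it lies in the $y$-plane and is orthogonal to $y$.

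Let $r_t=\operatorname{dist}(x_t,\mathcal C)$. By symmetry it depends only on the LRs. As in (5), $r_t=0$ for $t<\tau$. If $S_\tau\ge U+h$, then $r_\tau=\Lambda(S_\tau-U')/2>0$. Outside $\mathcal C$, the gradient step lowers the distance by at most $b\eta_t$ and keeps $y$ on the same line. The noise then adds $\eta_t^2/4$ to the squared distance. So $r_t$ stays positive, and Lemma 2 applies from time $\tau$ on.

On $E_U$, Cauchy–Schwarz over at most $m$ terms gives

$$r_\zeta^2\ge\frac{\Lambda^2(S_\tau-U')^2+\sum_{\tau\le t<\zeta}\eta_t^2}{8e}\ge\frac{(\Lambda\Delta/2)^2}{8em}=\frac{36p^2}{8e}\ge p^2 .$$

Let $\zeta'$ be the earlier of $\zeta$ and the first $t$ with $r_t\ge p$. The event $E'=\{r_{\zeta'}\ge p,\ S_\tau\ge U+h\}$ contains $E_U$ and is determined by $\alpha_0,\dots,\alpha_{\zeta'-1}$. Before $\zeta'$, the loss is nonzero at no more than $m-1$ indices and is at most $a$ there. By Lemma 1, $E'$ has probability at least $9/32$ on this task. On $E'$, Lemma 2 gives $r_T\ge p/\sqrt e$, so the error is at least $a/31\ge P/(1000\sqrt T)$. ∎

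### C. Proof of Theorem 2

We use one known result. Attia and Koren [7, Lemma 2], following [16], prove the following for convex $f$, unbiased subgradients with $\mathbb E\|g\|^2\le1$, fixed positive steps, and any point $z$:

$$\mathbb Ef(x_N)-f(z)\le\frac{\|x_0-z\|^2}{2\sum_{t<N}\eta_t}+2\sum_{t<N}\frac{\eta_t^2}{\sum_{t\le s<N}\eta_s}.$$

Substituting $\eta_t=\eta(N-t)/N$ gives the next lemma.

**Lemma 4.** *Linear decay from $\eta$ over $N$ steps satisfies $\mathbb Ef(x_N)\le f(z)+\|x_0-z\|^2/(\eta N)+4\eta$ for every $z$.*

Zero steps give error at most 1, and the pre-set schedule gives error at most $5\sqrt{\Lambda/T}$. This settles the first two cases of Section 3.3. In the remaining case $P<\min\{\sqrt T,\sqrt\Lambda\}$, so $P$ equals the inner maximum in (1). The algorithm uses only differences of losses, so we may take $f^*=0$.

**Step 1: the parameters are consistent.** If $\nu>1$, then $P^4\ge\Lambda\nu^2\ge P^2\nu^2$. Hence $\bar\nu\le P$ in all cases. Together with $n\ge T/(2\iota)$, this gives $\varepsilon\ge8\delta$. It follows that $m\le n$, so the windows tile the phases. It also follows that $900\iota\delta/(n\varepsilon^2)\le1/\sqrt n$. Therefore $\gamma_J\le2/\sqrt n$ and $J+1\le\iota/2$. The full warm-up takes $N=(J+1)n\le T/2$ steps, and every LR used is at most 2.

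**Step 2: a good event.** For the analysis, continue the warm-up to time $N$ even after an alarm. Let $d_c(x)$ be the distance from $x$ to $\{f\le c\}$.

**Lemma 5.** *Fix $s<t\le N$ and a level $c\ge0$ determined by $x_s$. With probability at least $1-e^{-\iota}$,*

$$d_c(x_t)^2+2\sum_{i=s}^{t-1}\eta_i(f(x_i)-c)_+\le2d_c(x_s)^2+10\iota\sum_{i=s}^{t-1}\eta_i^2.\tag{6}$$

*Proof.* Condition on the history that determines $x_s$. Let $V=\sum_{i=s}^{t-1}\eta_i^2$, let $R^2$ be the right side of (6), and let $\Pi$ be the projection onto $\{f\le c\}$. Expanding $\|x_{i+1}-\Pi x_i\|^2$ and using convexity gives

$$d_c(x_{i+1})^2\le d_c(x_i)^2-2\eta_i(f(x_i)-c)_++\eta_i^2+\xi_i,$$

where $\xi_i=2\eta_i\langle\mathbb E[g_i\mid x_i]-g_i,\,x_i-\Pi x_i\rangle$. The variables $\xi_i\mathbf 1\{d_c(x_i)\le R\}$ are martingale differences with conditional range at most $4\eta_iR$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-\iota}$ all their partial sums are at most $R\sqrt{8\iota V}\le R^2/2+4\iota V$. Since $d_c(x_s)^2+V+R^2/2+4\iota V\le R^2$, induction on $i$ shows that every indicator equals one and that (6) holds. ∎

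Let $\mathcal G$ be the event that both of the following hold:

- Inequality (6) holds for all $s<t\le N$ and all $c\in\{0,f(x_s),(f(x_s)-8\delta)_+\}$.
- On every window and every phase $W$, the averages of $\ell_t$ and $f(x_t)$ differ by at most $\nu\sqrt{2\iota/|W|}$.

The second bound is at most $\varepsilon$ for a window and at most $\delta$ for a phase. By Lemma 5 and (A3), $\Pr[\mathcal G^c]\le5T^2e^{-\iota}$. Steps 3–5 take place on $\mathcal G$.

**Step 3: safe phases.** Let $k_*=\lfloor\log_2(\Lambda/\lambda)\rfloor$, so that $\lambda\gamma_{k_*}\in(1/(2\sqrt n),1/\sqrt n]$. Call the phases $k\le k_*$ *safe*. Their squared steps $\eta_i^2$ sum to at most $4/3$. Let $F_k$ be the average of $f(x_t)$ over phase $k$. Taking $s=0$ and $c=0$ in (6) gives

$$d_0(x_t)^2\le14\iota\ \text{ up to the end of the safe phases},\qquad F_{k_*}\le\frac{14\iota}{\sqrt n}\le\delta\ \text{ if }k_*\le J.\tag{7}$$

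We also claim that, up to the end of the safe phases,

$$f(x_t)\le f(x_s)+\delta\qquad\text{whenever }s\le t.\tag{8}$$

First let $s<t$ lie in one phase, with step $\eta$. Inequality (6) with $c=f(x_s)$ gives $\sum_{i=s}^t(f(x_i)-f(x_s))_+\le5\iota\eta(t-s+1)$. At least half of these indices satisfy $t-i\le(t-s)/2$, so one of those has $f(x_i)\le f(x_s)+10\iota\eta$. Repeating from that index reaches $t$ within $\iota$ rounds, so $f(x_t)\le f(x_s)+10\iota^2\eta$. The step that leaves the phase adds at most $\eta$. Summing over the safe phases bounds the total increase by $2(10\iota^2+1)/\sqrt n\le\delta$, which proves (8).

By (8), the observed average of a safe window exceeds that of an earlier window by at most $\delta+2\varepsilon\le3\varepsilon$. So no alarm occurs in a safe phase.

**Step 4: the case $k_*\ge J$.** All phases are safe, and $\lambda\le1/(\gamma_J\sqrt n)\le\varepsilon^2T/\iota$. If the large peak is chosen, Lemma 4 and (7) bound the expected error of the decay stage by $28\varepsilon+4\varepsilon$.

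Let $H=f(x_{Jn})$ be the value at the start of phase $J$. We show that $H>\varepsilon$ forces the large peak. Put $c=H-8\delta$. Convexity and (7) give $d_c(x_{Jn})\le8\delta\sqrt{14\iota}/\varepsilon$. Applying (6) to phase $J$ gives

$$F_J-c\le\frac{896\iota\delta^2}{\varepsilon^2n\gamma_J}+\frac{5\iota}{\sqrt n}<2\delta .$$

Thus $L_J<H-5\delta$. By (8), $L_k\ge H-2\delta$ for every $k<J$, so the large peak is chosen.

If the small peak is chosen, we therefore have $H\le\varepsilon$, and $f(x_N)\le2\varepsilon$ by (8). Lemma 4 with $z=x_N$ bounds the expected error by $6\varepsilon$.

**Step 5: the case $k_*<J$.** Phase $k_*$ is completed, with $L_{k_*}\le2\delta$. Since $L_J\ge-\delta$, the small peak is chosen whether or not an alarm occurs.

By (7), some window of phase $k_*$ has observed average at most $2\varepsilon$. The last executed window that raised no alarm therefore has observed average at most $5\varepsilon$. It contains an index $s$ with $f(x_s)\le6\varepsilon$, and the warm-up ends at a time $t\le s+2m$. By (6) with $c=f(x_s)$, there is a point $z$ with $f(z)\le6\varepsilon$ and $\|x_t-z\|^2\le20\iota m(\lambda\gamma_J)^2$. Lemma 4 with $\eta=\lambda\varepsilon/\Lambda$ bounds the expected error by $(10+\Xi)\varepsilon$, where

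$$\Xi=\frac{40\iota m(\Lambda\gamma_J)^2}{\varepsilon^2T}.$$

If $J=1$, then $\Xi\le160\iota/(\varepsilon^2T)\le1$. Otherwise $\gamma_J\le1800\iota\delta/(n\varepsilon^2)$. Using $m\le1+4\iota\nu^2/\varepsilon^2$ and $n\ge T/(2\iota)$, we obtain

$$\Xi=O\Big(\frac{\bar\nu^2\Lambda^2}{TP^6}+\frac{(\Lambda\nu\bar\nu)^2}{P^8}\Big).$$

The second fraction is at most 1 by (1). So is the first when $\nu\le1$. When $\nu>1$, the first is at most the second, because $T\ge P^2$. Hence $\Xi=O(1)$.

**Step 6: conclusion.** Condition on the actual history at the end of the warm-up. The bound of Lemma 4, optimized over $z$, is a function of this history. Steps 4 and 5 show that it is $O(\varepsilon)$ except with probability at most $5T^2e^{-\iota}$. The error never exceeds $1+2\Lambda T$, and $e^{-\iota}\le(2T\Lambda)^{-5}$. The exceptional histories therefore contribute at most $T^{-2}$, and the risk is $O(\varepsilon)$. ∎

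### D. Proof of Theorem 3

Let $p=\sqrt\Lambda/12$ and $K=1/(4a)$. It suffices to force error $\Omega(a)$ with probability $\Omega(1)$.

Besides the ramp, we use the *bowl task*. It has $\lambda=\Lambda$ and $f(y)=\Phi(\|y\|)$ on $\mathbb R^2$. Its gradient noise has norm $1/2$, is orthogonal to $y$, and has a random sign. The task is smooth, and $r_t=\|y_t\|$ satisfies the hypothesis of Lemma 2 at every step. Throughout this proof we write $\eta_t=\Lambda\alpha_t$.

#### D.1 Decay-only schedulers

The first loss has the same law in all tasks considered here, and hence so does $\alpha_0$. If $\Pr[\eta_0>p]\ge1/4$, then the bowl task has $r_T^2\ge p^2/(8e)$ with that probability, and we are done. By (2), we are also done if the ramp has $\Pr[S_T\le K]\ge1/4$. So assume that, on the ramp, $\eta_0\le p$ and $S_T>K$ both hold with probability at least $1/2$.

Put $s_t=8aS_t$. Let $\zeta$ be the first $t\ge1$ such that $s_t\ge1$, or $\eta_{t-1}\notin[16a,p]$, or $t=T$. Define

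$$E=\{s_\zeta\ge1\text{ and }\eta_0,\dots,\eta_{\zeta-1}\in[16a,p]\}.$$

Since the LRs never increase, those of size at least $K/(2T)$ form an initial segment. They satisfy $\eta_t\ge18a$, and their sum exceeds $K/2=1/(8a)$ whenever $S_T>K$. Hence $E$ has probability at least $1/2$ on the ramp.

**A task that imitates the ramp.** We hide a growing bowl behind a decreasing loss in another block. Take $\lambda=\Lambda$ and $x=(z,y,v)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^T$. Start from $\|z\|=1$, $y=0$, $v=0$. Let

$$f(x)=\Gamma(\|z\|)-a+\Phi(\|y\|),$$

where $\Gamma(r)=ar^2$ for $r\le2$, continued linearly with slope $4a$. This function is convex and smooth, and is minimized at the origin.

The oracle adds noise with independent random signs in each block. In $v$, it adds $\pm1/2$ to the first zero coordinate, if there is one. The earlier coordinates then have absolute values $\eta_0/2,\dots,\eta_{t-1}/2$, so the oracle can read the past steps from $x$. A zero step is not recorded, but after one a decay-only scheduler never moves again.

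The noise in each of $z$ and $y$ is orthogonal to that block. Let $\gamma=\frac18+\frac1{4\sqrt2}<\frac13$. Each block has a curvature $\mu$ and a target $\bar q_t$ for its squared norm, which satisfies $\bar q_{t+1}=\bar q_t+\kappa\eta_t$:

| Block | $\mu$ | $\bar q_t$ | $\kappa$ |
|---|---|---|---|
| $z$ | $2a$ | $1-\gamma s_t$ | $-8a\gamma/\Lambda$ |
| $y$ | $b/(2p)$ | $2p^2s_t$ | $a/9$ |

When $s_t<1$ and both targets are met, $f=-as_t/8=-a^2S_t$, which is the loss of the ramp.

Put $\theta_t=2\mu\bar q_t+\kappa$. For $t<\zeta$, both blocks have $0\le\theta_t\le4a$ and $\mu\bar q_t\le2a$. The noise levels are as follows:

- At $t=0$, there is no noise in $z$ or $y$.
- For $1\le t<\zeta$, each block has squared noise norm $\theta_t/\eta_{t-1}\le1/4$.
- For $t\ge\zeta$, the noise norm is $0$ in $z$ and $1/2$ in $y$.

In all cases $\|g\|^2\le16a^2+b^2+3/4\le1$.

**The imitation is accurate.** Let $q_t$ be the squared norm of a block, and let $e_t=q_t-\bar q_t$. While $t<\zeta$ and the block is in its quadratic region, we have $q_{t+1}=(1-\mu\eta_t)^2q_t+\theta_t\eta_t^2/\eta_{t-1}$, with the convention $1/\eta_{-1}=0$. Therefore $e_0=0$ and

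$$e_{t+1}=(1-\mu\eta_t)^2e_t+\mu^2\eta_t^2\bar q_t-\theta_t\eta_t\Big(1-\frac{\eta_t}{\eta_{t-1}}\Big).$$

Suppose the steps so far are at most $p$, so that $\mu\eta_t\le1$. The second term lies in $[0,2ap\,\mu\eta_t]$. Its accumulated contribution is at most $2ap$, because $\sum_j\mu\eta_j\prod_{i>j}(1-\mu\eta_i)\le1$. For the third term, monotonicity gives $0\le\eta_t(1-\eta_t/\eta_{t-1})\le\eta_{t-1}-\eta_t$ when $t\ge1$. These differences telescope. Including $t=0$, the third term contributes at most $8ap$, with the opposite sign. Thus

$$|e_t|\le8ap\le\min\{1,p^2\}.$$

By induction, both blocks stay in their quadratic regions for $t<\zeta$, and this bound holds for all $t<\zeta$. On $E$ it also holds at $t=\zeta$.

Before $\zeta$, the loss therefore differs from that of the ramp by at most

$$\Big(a+\frac b{4p}\Big)8ap=\frac{8p^3+p/\sqrt2}T\le\frac{\Lambda^{3/2}}{4T}.$$

The squared differences sum to at most $\Lambda^3/(16T)\le\nu^2/16$. By Lemma 1, $E$ has probability at least $3/8$ on this task. On $E$ we have $\|y_\zeta\|^2\ge2p^2-p^2$. Lemma 2 then gives $\|y_T\|\ge p/\sqrt e$, so the error is at least $a/31$.

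#### D.2 Memoryless schedulers

Let $L=\sqrt{2\ln(16T)}$ and $I=[-\nu L-a,\,\nu L+a]$. The assumption on $T$ gives $aL/\nu\le1/3$. For $|\mu|\le a$, the density of $N(\mu,\nu^2)$ on $I$ is therefore within a factor 2 of the density of $N(0,\nu^2)$.

Condition on $\omega$. Then $X_t=\min\{\alpha_t/K,1\}\,\mathbf 1\{\ell_t\in I\}$ is a function of $\ell_t$ alone. Let $M_t$ be its mean when $\ell_t\sim N(0,\nu^2)$, and let $M=\sum_tM_t$.

Suppose $M\le1/16$. On the ramp, $\mathbb E\sum_tX_t\le2M\le1/8$. Also, some $\ell_t$ leaves $I$ with probability at most $2Te^{-L^2/2}=1/8$. So $S_T<K$ with probability at least $3/4$, and (2) gives error at least $a/4$.

Suppose $M>1/16$. Consider the feedback of the bowl task, capped at $a$. Under it, $\mathbb E[X_t\mid\text{past}]\ge M_t/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\exp\Big(-\sum_tX_t\Big)\le e^{-M/4}\le e^{-1/64}.$$

By Markov's inequality, $S_T\ge K/128$ with probability at least $1-e^{-1/128}$.

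Couple this run with the true bowl run by using the same $Z_t$. If the cap is ever exceeded, then $r_t\ge p$ at the first such time, and Lemma 2 gives $r_T\ge p/\sqrt e$ in the true run. Otherwise the two runs coincide, and $S_T\ge K/128$ gives

$$r_T^2\ge\frac{\Lambda^2S_T^2}{8eT}\ge\frac{(144/512)^2}{8e}\,p^2 .$$

In both cases the error on the bowl task is $\Omega(a)$.

One of the two cases for $M$ has probability at least $1/2$ over $\omega$, and the corresponding task proves the lower bound. The matching upper bound for both classes is the pre-set schedule of Section 3.2. ∎
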